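# A short proof of asymptotic normality for a kernel estimator of the conditional tail copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes and Girard (2015) showed that the error of their kernel estimator of the conditional tail copula is the sum of an asymptotically Gaussian term and a remainder due to the estimation of the margins. We give a short, self-contained proof in which this remainder is controlled by a first-moment inequality. As in their work, the result is pointwise. It assumes tail dependence, a second-order condition, von Mises margins, a rate for the quantile estimator, a growing effective sample size and negligible bias. The differentiability assumption on the copula is removed, the rate conditions are weakened, and the density of the covariate need only be positive and continuous at the point considered.

**AMS Subject Classifications:** 62G05, 62G20, 62G32.

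**Keywords:** Conditional tail copula, Kernel estimator, Estimated margins.

## 1 Introduction

The tendency of several variables to be large together may change with a covariate. Let $(X,Y)$ be a random vector in $\mathbb R^p\times\mathbb R^d$, with $Y=(Y^{(1)},\dots,Y^{(d)})^\top$. Write $\bar F(z|x)=\mathbb P(Y\ge z|X=x)$, where inequalities between vectors are componentwise, and assume that the marginal survival functions $\bar F_i(\cdot|x)$ are continuous. The conditional quantiles are
$$q_i(u_i|x)=\inf\{z:\ \bar F_i(z|x)\le u_i\},\qquad q(u|x)=(q_1(u_1|x),\dots,q_d(u_d|x))^\top,\quad u\in(0,1)^d.$$
The conditional copula is $S(u|x)=\bar F(q(u|x)|x)$, and the conditional tail copula is
$$\Lambda(y|x)=\lim_{\alpha\to0^+}\alpha^{-1}S(\alpha y|x),\qquad y\in(0,\infty)^d.$$

Without a covariate, limit theorems for the empirical tail copula are given in [2, 11]. The closely related stable tail dependence function is treated without differentiability assumptions in [3, 5, 10], and finite-sample linearizations are obtained in [1]. With a covariate, Gardes and Girard [8] introduced a kernel estimator of $\Lambda(y|x)$. Their main result [8, Theorem 2] describes its error when $q(\cdot|x)$ is replaced by an arbitrary estimator converging at a given rate. Functional limit theorems for specific estimators of the conditional stable tail dependence function were later proved in [6, 7]. To our knowledge, the original proof of [8, Theorem 2] is the only one available.

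That proof encloses the estimated quantiles between two deterministic thresholds. It then finds the exact asymptotic size of the resulting increment of the kernel estimator. This requires a central limit theorem for such increments, a Taylor expansion of the copula, and an expansion of the margins based on regular variation. However, only an upper bound is needed, and the increment is nonnegative, so it is enough to bound its expectation. A union bound does this for every copula (Lemma 2 below). What remains is the mean value theorem for the margins and the central limit theorem for one sum of bounded variables.

The ingredients are classical. The comparison with the known-margins estimator and the enclosure by monotonicity are kept from [8]. Combining monotonicity with moment bounds at deterministic points goes back at least to Ghosh [9]. The union bound is the Lipschitz property of copulas, whose analogue for tail dependence functions serves a similar purpose in [10]. The quantile form of the von Mises condition is standard, see [4, Corollary 1.1.10], and so is the centering used for the kernel estimator.

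Section 2 recalls the estimators. Section 3 states the results and checks that they contain Theorems 1 and 2 of [8]. An example is given in Section 4, and Section 5 concludes. All proofs are in Section 6, and they use no result from [8].

## 2 Estimation of the conditional tail copula

The data are independent copies $(X_j,Y_j)$, $j=1,\dots,n$, of $(X,Y)$, and $X$ has a density $g$. Let $K$ be a bounded probability density on $\mathbb R^p$ vanishing outside the unit ball. Let $h=h_n\to0$ and $\alpha=\alpha_n\to0$ be positive deterministic sequences. Put
$$K_j=K\Big(\frac{x-X_j}{h}\Big),\qquad \hat g_h(x)=\frac1{nh^p}\sum_{j=1}^nK_j,\qquad W_j=\frac{K_j}{K_1+\dots+K_n},$$
with the convention $0/0=0$. When the margins are known, the estimators of [8] are
$$\tilde S_h(u|x)=\sum_{j=1}^nW_j\,\mathbb I\{Y_j\ge q(u|x)\},\qquad \tilde\Lambda_h(y|x)=\frac1\alpha\tilde S_h(\alpha y|x).$$
When they are unknown, one chooses an estimator $\hat q(\cdot|x)$ of $q(\cdot|x)$ and sets
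$$\hat\Lambda_h(y|x)=\frac1\alpha\sum_{j=1}^nW_j\,\mathbb I\{Y_j\ge\hat q(\alpha y|x)\}.$$
The estimator $\hat q$ may depend on the sample in any way.

## 3 Main results

Throughout, $x\in\mathbb R^p$ and $y\in(0,\infty)^d$ are fixed, with $g(x)>0$ and $\Lambda(y|x)>0$. The effective sample size and the asymptotic variance are
$$m_n=nh^p\alpha,\qquad \sigma^2=\frac{\|K\|_2^2\,\Lambda(y|x)}{g(x)}.$$
We begin with two assumptions, numbered as in [8].

**H.1** There is a function $b(\cdot|x)$, tending to zero at infinity, such that $\{\Lambda(y|x)-tS(y/t|x)\}/b(t|x)$ has a finite limit as $t\to\infty$.

**H.2′** The density $g$ is continuous at $x$.

Let $B(x,h)$ be the ball with center $x$ and radius $h$. For $\zeta\in[0,1)$, the effect of moving the covariate within this ball is measured by
$$\omega_{h,\zeta}(\alpha y|x)=\sup\left\{\left|\frac{\bar F(q(v|x)|t)}{S(v|x)}-1\right|:\ t\in B(x,h),\ (1-\zeta)\alpha y\le v\le(1+\zeta)\alpha y\right\}.\tag{1}$$
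We always take $n$ large enough for these vectors $v$ to lie in $(0,1)^d$ and to satisfy $S(v|x)>0$. This is possible because $S((1-\zeta)\alpha y|x)\sim(1-\zeta)\alpha\Lambda(y|x)$.

The first result deals with known margins.

**Theorem 1.** *Assume* **H.1** *and* **H.2′**. *If $m_n\to\infty$ and $m_n\max\big(\omega_{h,0}(\alpha y|x),|b(\alpha^{-1}|x)|\big)^2\to0$, then*
$$m_n^{1/2}\big(\tilde\Lambda_h(y|x)-\Lambda(y|x)\big)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

For unknown margins, a von Mises condition is added.

**H.3** Each $\bar F_i(\cdot|x)$ is twice differentiable, with nonzero derivative, in a left neighborhood of its right endpoint $z_i^*\le\infty$, and for some $\gamma_i\in\mathbb R$,
$$\lim_{z\uparrow z_i^*}\frac{\bar F_i(z|x)\bar F_i''(z|x)}{\bar F_i'(z|x)^2}=\gamma_i+1.$$

An auxiliary function for the $i$-th margin is a positive function $a_i(\cdot|x)$ such that
$$\lim_{z\uparrow z_i^*}\frac{\bar F_i(z+\tau a_i(z|x)|x)}{\bar F_i(z|x)}=(1+\gamma_i\tau)^{-1/\gamma_i}\quad\text{whenever }1+\gamma_i\tau>0,\tag{2}$$
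the limit being $e^{-\tau}$ if $\gamma_i=0$. Such functions exist under **H.3** [4, Theorems 1.1.6 and 1.1.8]. Any choice of them is allowed in the last assumption.

**H.4** For some deterministic sequence $\eta_n\to\infty$,
$$\eta_n\max_{i=1,\dots,d}\frac{|\hat q_i(\alpha y_i|x)-q_i(\alpha y_i|x)|}{a_i(q_i(\alpha y_i|x)|x)}=\mathcal O_{\mathbb P}(1).$$

**Theorem 2.** *Assume* **H.1**, **H.2′**, **H.3** *and* **H.4**. *Suppose that, for some $\zeta\in(0,1)$,*
$$m_n\to\infty\quad\text{and}\quad m_n\max\big(\omega_{h,\zeta}(\alpha y|x),|b(\alpha^{-1}|x)|\big)^2\to0.\tag{3}$$
*(i) There are random variables $\xi_n\xrightarrow{d}\mathcal N(0,\sigma^2)$ such that*
$$\hat\Lambda_h(y|x)-\Lambda(y|x)=m_n^{-1/2}\xi_n+\mathcal O_{\mathbb P}(\eta_n^{-1}).$$
*(ii) If in addition $m_n^{1/2}\eta_n^{-1}\to0$, then*
$$m_n^{1/2}\big(\hat\Lambda_h(y|x)-\Lambda(y|x)\big)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

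These are the conclusions of [8, Theorem 2]. Besides **H.1**, **H.3** and **H.4**, that theorem assumes that $g$ is Lipschitz (**H.2**), and that $S(\cdot|x)$ is continuously differentiable with a limit condition on its gradient (**H.5**). It also requires
$$m_n\eta_n^{-1}\to\infty\quad\text{and}\quad m_n\max\big(h,\ \eta_n^{1/2}\omega_{h,\zeta}(\alpha y|x),\ |b(\alpha^{-1}|x)|\big)^2\to0.\tag{4}$$
Since **H.2** implies **H.2′**, and (4) implies (3) because $\eta_n\to\infty$, Theorem 2 contains the original result. Likewise, Theorem 1 contains [8, Theorem 1].

We have made two absolute values explicit. In [8], the rate conditions are printed with $b$ for $|b|$. The ratio in **H.4** is printed as $(q_i/a_i)|\hat q_i/q_i-1|$, which equals ours for positive quantiles. In both cases, the form given here is the one used in the original proof.

## 4 Illustration on an example

Let $X$ be standard Gaussian, and let $Y^{(1)}=\dots=Y^{(d)}$ be one standard exponential variable, independent of $X$. Then $S(u|x)=\min_iu_i$ is not differentiable, so **H.5** fails. On the other hand, $\Lambda(y|x)=\min_iy_i$, the oscillation (1) vanishes, **H.1** holds with $b(t|x)=e^{-t}$ and limit zero, and **H.3** holds with $\gamma_i=0$ and $a_i=1$. Take $h=\alpha=n^{-1/(p+2)}$ and, for any $\eta_n\to\infty$,
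$$\hat q_i(u|x)=-\ln u-\eta_n^{-1}.$$
Then **H.4** and (3) hold, so Theorem 2 applies.

Here $\hat\Lambda_h(y|x)$ equals $e^{1/\eta_n}$ times the known-margins estimator at level $e^{1/\eta_n}\alpha$. By Theorem 1,
$$\hat\Lambda_h(y|x)-\Lambda(y|x)=m_n^{-1/2}\xi_n+(e^{1/\eta_n}-1)\Lambda(y|x),\qquad \xi_n\xrightarrow{d}\mathcal N(0,\sigma^2).$$
Thus the order of the remainder in Theorem 2(i) is attained, and the extra condition in (ii) cannot be dropped.

## 5 Conclusion

The effect of estimating the margins is bounded by a finite-sample inequality which involves neither the derivatives of the copula nor the density of the covariate. The von Mises condition serves only to convert **H.4** into a statement about quantile levels, and a central limit theorem is needed only for known margins. As in [8], the limit distribution of $\hat\Lambda_h(y|x)$ is not identified in general when $\eta_n$ is of order $m_n^{1/2}$.

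## 6 Proofs

The fixed argument $x$ is now omitted from $q$, $\hat q$, $S$, $\tilde S_h$, $\bar F_i$ and $a_i$. We write $\Lambda$, $\tilde\Lambda$, $\hat\Lambda$ for the values at $(y|x)$, and we set $\omega_\zeta=\omega_{h,\zeta}(\alpha y|x)$ and $\|y\|_1=y_1+\dots+y_d$.

### 6.1 Preliminary results

The first lemma says that changing the level by a proportion $\delta$ moves the quantile by at least a constant times $\delta a_i$.

**Lemma 1.** *Under* **H.3**, *there is $c>0$ such that, for all $i$, all sufficiently small $u>0$ and all $\delta\in(0,1/2]$,*
$$|q_i((1\pm\delta)u)-q_i(u)|\ge c\,\delta\,a_i(q_i(u)).$$

**Proof** – It suffices to treat one index $i$. Near zero, $q_i$ is the inverse of $\bar F_i$, so that
$$\frac{u\,q_i''(u)}{q_i'(u)}=-\frac{\bar F_i\bar F_i''}{(\bar F_i')^2}(q_i(u)).$$
By **H.3**, this is bounded in absolute value by some $L$ near zero. Hence $\ln|q_i'(u)|$ is an $L$-Lipschitz function of $\ln u$. For small $u$, it follows that $|q_i'(v)|\ge4^{-L}|q_i'(w)|$ for all $v,w\in[u/2,2u]$. Applying the mean value theorem to each of the two increments below gives
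$$|q_i((1\pm\delta)u)-q_i(u)|\ge 2\cdot4^{-L}\,\delta\,\{q_i(u/2)-q_i(u)\}.$$
Now fix $\tau>0$ so small that the limit in (2) exceeds $1/2$. For small $u$, we have $\bar F_i\big(q_i(u)+\tau a_i(q_i(u))\big)>u/2$, and therefore $q_i(u/2)-q_i(u)\ge\tau a_i(q_i(u))$. ■

The second lemma is the first-moment inequality. It uses none of the assumptions **H.1**–**H.4**.

**Lemma 2.** *For $0<\delta\le\zeta<1$, let $A_\delta=\{q((1+\delta)\alpha y)\le\hat q(\alpha y)\le q((1-\delta)\alpha y)\}$. Then*
$$\mathbb E\big(|\hat\Lambda-\tilde\Lambda|\,\mathbb I\{A_\delta\}\big)\le2\|y\|_1(\delta+\omega_\zeta).$$

**Proof** – Put $v^\pm=(1\pm\delta)\alpha y$ and $D=\tilde S_h(v^+)-\tilde S_h(v^-)\ge0$. On $A_\delta$, both $\alpha\hat\Lambda$ and $\alpha\tilde\Lambda$ lie between $\tilde S_h(v^-)$ and $\tilde S_h(v^+)$. Thus $\alpha|\hat\Lambda-\tilde\Lambda|\,\mathbb I\{A_\delta\}\le D$.

The weights $W_j$ are nonnegative, have sum at most one, and vanish unless $X_j\in B(x,h)$. By (1),
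$$\begin{aligned}\mathbb E(D|X_1,\dots,X_n)&=\sum_{j=1}^nW_j\big\{\bar F(q(v^+)|X_j)-\bar F(q(v^-)|X_j)\big\}\\&\le S(v^+)-S(v^-)+\omega_\zeta\{S(v^+)+S(v^-)\}.\end{aligned}$$
The union bound and the continuity of the margins give
$$S(v^+)-S(v^-)\le\sum_{i=1}^d\mathbb P\big(q_i(v_i^+)\le Y^{(i)}<q_i(v_i^-)\,\big|\,X=x\big)=2\delta\alpha\|y\|_1.$$
Moreover, $S(v^+)+S(v^-)\le v_1^++v_1^-\le2\alpha\|y\|_1$. Hence $\mathbb ED\le2\alpha\|y\|_1(\delta+\omega_\zeta)$. ■

### 6.2 Proof of main results

We use the bounded case of Lindeberg's theorem. For each $n$, let $Z_1,\dots,Z_n$ be independent, identically distributed, and bounded in absolute value by a constant tending to zero. If $n\mathbb EZ_1\to0$ and $n\mathbb EZ_1^2\to V\in(0,\infty)$, then $\sum_jZ_j\xrightarrow{d}\mathcal N(0,V)$.

**Proof of Theorem 1** – Let $s=S(\alpha y)\sim\alpha\Lambda$, $I_j=\mathbb I\{Y_j\ge q(\alpha y)\}$ and $Z_j=m_n^{-1/2}K_j(I_j-s)$. When $\hat g_h(x)>0$,
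$$m_n^{1/2}(\tilde\Lambda-\Lambda)=\frac1{\hat g_h(x)}\sum_{j=1}^nZ_j+m_n^{1/2}\Big(\frac s\alpha-\Lambda\Big).\tag{5}$$
By **H.1**, the last term is $\mathcal O(m_n^{1/2}|b(\alpha^{-1}|x)|)=o(1)$. By **H.2′**, for $r=1,2$,
$$h^{-p}\,\mathbb EK_1^r=\int K^r(t)g(x-ht)\,dt\to g(x)\int K^r(t)\,dt.\tag{6}$$
So $\hat g_h(x)$ has mean tending to $g(x)$ and variance $\mathcal O(1/(nh^p))=o(1)$. It therefore tends to $g(x)>0$ in probability.

On $\{K_1>0\}$, (1) gives $|\mathbb E(I_1|X_1)-s|\le s\omega_0$. Since $s$ and $\omega_0$ tend to zero, we also have, uniformly on this event,
$$\mathbb E((I_1-s)^2|X_1)=(1-2s)\mathbb E(I_1|X_1)+s^2=s(1+o(1)).$$
Together with (6), this yields
$$n|\mathbb EZ_1|\le\frac{ns\omega_0}{m_n^{1/2}}\,\mathbb EK_1=\mathcal O(m_n^{1/2}\omega_0)\to0,\qquad n\mathbb EZ_1^2\sim\frac{ns}{m_n}\,\mathbb EK_1^2\to\Lambda g(x)\|K\|_2^2.$$
As $|Z_j|\le m_n^{-1/2}\sup K\to0$, Lindeberg's theorem gives $\sum_jZ_j\xrightarrow{d}\mathcal N(0,g(x)^2\sigma^2)$. The result follows from (5) and Slutsky's lemma. ■

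**Proof of Theorem 2** – Let $U_n=(\hat\Lambda-\tilde\Lambda)/(\eta_n^{-1}+\omega_\zeta)$ and fix $\varepsilon>0$. By **H.4**, there is $M>0$ such that, for large $n$, with probability at least $1-\varepsilon$,
$$|\hat q_i(\alpha y_i)-q_i(\alpha y_i)|\le c\,M\eta_n^{-1}a_i(q_i(\alpha y_i)),\qquad i=1,\dots,d,$$
where $c$ is the constant of Lemma 1. Take $\delta=M\eta_n^{-1}$, which is eventually smaller than $\min(\zeta,1/2)$. Since each $q_i$ is nonincreasing, Lemma 1 shows that the above event is contained in $A_\delta$. Lemma 2 and Markov's inequality then give, for large $n$ and every $t>0$,
$$\mathbb P(|U_n|>t)\le\varepsilon+\frac{2\|y\|_1(M+1)}{t}.$$
Hence $U_n=\mathcal O_{\mathbb P}(1)$. Now write
$$\hat\Lambda-\Lambda=m_n^{-1/2}\xi_n+\eta_n^{-1}U_n,\qquad \xi_n:=m_n^{1/2}(\tilde\Lambda-\Lambda)+m_n^{1/2}\omega_\zeta U_n.$$
Theorem 1 applies because $\omega_0\le\omega_\zeta$, and $m_n^{1/2}\omega_\zeta\to0$ by (3). Therefore $\xi_n\xrightarrow{d}\mathcal N(0,\sigma^2)$, which proves (i). Multiplying by $m_n^{1/2}$ gives (ii). ■
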